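# Can Stale Updates Beat Full Participation? Propensity Floors, Step Scale, and Acceleration in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cached client updates are usually judged by how well they imitate full participation, and a floor on estimated participation probabilities is usually counted as a source of bias. We show that the two together can converge much faster than full participation. Under a binding floor, last-update reuse tolerates a server step inversely proportional to its aggregate weight mass, while progress is governed by the whole step. Consider $N$ convex clients with condition number $\kappa$, reporting probability $p$, and a floor $\underline q$ with $p\le\underline q\le 2/3$. With the best constant step, the worst-case number of rounds per constant-factor error reduction is

$$\Theta\Big(\frac1p+\frac{p}{\underline q}\,\kappa+\frac{\kappa}{Np}\Big).$$

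The upper bound extends to unequal probabilities and weights. For a fixed floor, $p\asymp\kappa^{-1/2}$, and $N\ge\kappa$, the count is $\Theta(\sqrt\kappa)$, although the server has no momentum buffer. Full participation needs $\Omega(\kappa)$ rounds at any constant step, as does unbiased weighting with any forecast. The value $2/3$ is sharp. Every larger floor, including the case that gives MIFA, admits long-lived cycles and needs $\Omega(\kappa)$ rounds in large populations. The analysis assumes one exact gradient per report.

## 1 Introduction

A federated server can replace an absent client by that client's most recent update. MIFA averages the stored updates (Gu et al., 2021). U-FedVARP adds an inverse-probability correction from the reporting clients, which makes the aggregate unbiased (Jhunjhunwala et al., 2022; Rodio & Neglia, 2024). When the probabilities are unknown, they are estimated and often clipped from below.

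Anonymous (2027) analyzes this clipping within a general forecast–residual estimator. A binding floor reduces the expected weight on fresh updates to an *aggregate mass* $c<1$. Without a forecast, the update shrinks by that factor, and the study tests the effect by multiplying the aggregate by $1/c$. With last-update reuse, the cache supplies the missing weight. The same multiplier then looks like an excessive learning rate.

We ask *whether last-update reuse can sustain a step of order $1/c$ anyway, and what it gains by doing so*. It can. A rapid oscillation of the model acts mainly on the fresh part of the aggregate, whose mass is $c$. A slow trend eventually reaches the cache and so acts with mass one. Stability and progress are therefore governed by different masses.

Our results are as follows. First, we prove linear convergence at these large steps for smooth convex clients with unequal participation. The result covers the count-based estimator of Anonymous (2027) whenever all probabilities lie strictly below its floor. Second, we give matching lower bounds for equal probabilities, uniformly in the population size, the probability, the floor, and the condition number. Third, we show that acceleration is available exactly when the floor is at most $2/3$.

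## 2 Stale reuse under a binding floor

**Problem setting.** The objective is $f=\sum_{i=1}^N w_if_i$, with positive weights summing to one. Each $f_i$ is convex and $L$-smooth. The average $f$ is $\mu$-strongly convex, with minimizer $\theta_\star$ and minimum $f_\star$, and $\kappa=L/\mu$.

In round $t$, client $i$ reports $\nabla f_i(\theta^{t-1})$ if $I_i^t=1$. The indicators are independent Bernoulli variables with means $p_i>0$. The server holds each client's last report $h_i^t=\nabla f_i(\phi_i^t)$. An *initial state* consists of $\theta^0$ and the points $\phi_i^1$. It is *synchronized* if every $\phi_i^1=\theta^0$.

Suppose that every propensity equals the floor $\underline q\ge\max_i p_i$. Write $\rho=1/\underline q\ge1$ for the resulting residual gain. Last-update reuse is then

$$\theta^t=\theta^{t-1}-\eta\Big[\sum_i w_ih_i^t+\rho\sum_i w_iI_i^t\big(\nabla f_i(\theta^{t-1})-h_i^t\big)\Big], \tag{1}$$

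after which the new reports overwrite their cache entries. The step $\eta>0$ is constant throughout this paper. Three statistics of participation matter:

$$c=\rho\sum_i w_ip_i,\qquad \tau=\max_i\frac{w_i}{p_i},\qquad p_{\min}=\min_i p_i .$$

Here $c$ is the aggregate mass. For equal weights and probabilities, $1/\tau=Np$ is the expected number of reports per round.

**Closest methods.** At $\rho=1$, Eq. (1) is MIFA, a minibatch form of SAG (Schmidt et al., 2017). For equal probabilities and $\rho=1/p$, it is U-FedVARP, a minibatch form of SAGA (Defazio et al., 2014; Gazagnadou et al., 2019). Morin & Giselsson (2022) and Driggs et al. (2022) study intermediate gains with one sample per step. Ying et al. (2025) obtain linear convergence under unknown participation with a push–pull method. The guarantees we know for these methods require at least order $\kappa$ rounds in the worst case. Table 1 shows where this cost is necessary.

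Table 1: Rounds per constant-factor reduction in mean squared error, at the best constant step, for equal probabilities and large $N$. Constants in the third row depend on $\rho$.

| Aggregation | Residual gain $\rho$ | Rounds |
|---|---|---|
| Full participation | none | $\Theta(\kappa)$ |
| U-FedVARP | $1/p$ | $\Theta(1/p+\kappa)$ |
| Floor above $2/3$, including MIFA | $[1,3/2)$ | $\Theta(1/p+\kappa)$, Theorem 3 |
| Floor at most $2/3$ | $[3/2,1/p]$ | $\Theta(1/p+\rho p\kappa)$, Theorem 2 |

**Staleness and momentum.** Let all $p_i=p$, and replace the indicators by their means. Eliminating the cache from Eq. (1) gives

$$\theta^{t+1}=\theta^t+(1-p)(\theta^t-\theta^{t-1})-\eta p\Big[\nabla f(\theta^t)+(\rho-1)\big(\nabla f(\theta^t)-\nabla f(\theta^{t-1})\big)\Big].$$

This is the heavy-ball method at $\rho=1$ and Nesterov's method at $\rho=2-p$. The observation that staleness acts as momentum in expectation is due to Mitliagkas et al. (2016). Shi et al. (2022) identify the gradient-difference term as a source of acceleration, and they show that a coefficient above $1/2$ suffices in a deterministic convex family. Goujaud et al. (2023) rule out heavy-ball acceleration through cycles on regular polygons. Theorem 3 adapts their construction.

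The analogy alone does not prove convergence. Sampling noise feeds back through the cache, and unequal probabilities give each client its own momentum parameter. Accelerated finite-sum methods control such noise with explicit auxiliary sequences and a known sampling law (Allen-Zhu, 2017; Lan & Zhou, 2018). Eq. (1) has no auxiliary sequence, and its weights do not involve the $p_i$.

## 3 What the floor changes

Unbiased aggregation provides the reference point. With exact propensities and any integrable forecast computed before the round, the conditional mean of the aggregate is $\nabla f$. Take $f_i(\theta)=(\mu\theta_1^2+L\theta_2^2)/2$ and $\theta^0=(1,1)$. The expected iterate then follows gradient descent, so every constant step satisfies

$$\mathbb E\|\theta^t-\theta_\star\|^2\ge\max\{|1-\eta\mu|,|1-\eta L|\}^{2t}\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2t}. \tag{2}$$

This bound applies to full participation and even to a perfect forecast. A binding floor escapes it.

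**Theorem 1 (Aggregate mass sets the stable step).** *Let $\rho\ge1$ and $\rho p_i\le1$ for all $i$. Suppose that*

$$\eta L\Big(c+\tau+\big(\tfrac32-\rho\big)_+\Big)\le\frac1{64}, \tag{3}$$

*and put $m=\min\{p_{\min},\eta\mu\}$. For every initial state there is $C_0<\infty$ such that*

$$\mathbb E\|\theta^t-\theta_\star\|^2\le C_0\,(1-m/20)^t\qquad(t\ge0).$$

*For a synchronized state, one may take $C_0=8\kappa\,p_{\min}^{-4}\|\theta^0-\theta_\star\|^2$.*

Appendices A.1–A.3 give the proof. Its potential treats the squared cache average as kinetic energy. The error of each cached tangent plane serves as potential energy, weighted roughly by that client's reporting probability. Choosing the step requires only upper bounds on $L$, $c$, and $\tau$.

**Corollary 1 (Sparse participation accelerates).** *Fix $\underline q\le2/3$. Take $N\ge\kappa$ equally weighted clients whose probabilities are at most $\underline q$ and within constant factors of $\kappa^{-1/2}$. From a synchronized state, Eq. (1) with a suitable $\eta=\Theta(\sqrt\kappa/L)$ reduces the mean squared error by a factor $\varepsilon$ in $O(\sqrt\kappa\log(\kappa/\varepsilon))$ rounds.*

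Indeed, $c+\tau=\Theta(\kappa^{-1/2})$, so equality in Eq. (3) gives $m=\Theta(\kappa^{-1/2})$. In high dimension, the factor $\sqrt\kappa$ cannot be improved even by a method that receives one full gradient in every round (Nesterov, 2004).

The same rate holds when the floor is reached through estimation. Anonymous (2027) starts from empty caches and uses gains $1/q_i^t$, where

$$q_i^t=\min\Big\{1,\max\Big\{\underline q,\frac{n_i^t+1/2}{t}\Big\}\Big\},\qquad n_i^t=\sum_{s<t}I_i^s .$$

**Corollary 2 (Count-based propensities).** *Suppose that every $p_i<\underline q$ and that Eq. (3) holds with $\rho=1/\underline q$. Then last-update reuse with these estimates satisfies $\limsup_t\|\theta^t-\theta_\star\|^{2/t}\le1-m/20$ almost surely.*

**An analytic example.** Let all clients have probability $p$ and loss $\lambda\theta^2/2$. The expected model and cache average obey a linear recursion with characteristic polynomial

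$$P_\lambda(\zeta)=(\zeta-1)(\zeta-1+p)+\eta\lambda p\,\big(1+\rho(\zeta-1)\big). \tag{4}$$

Take $\kappa=10^4$, $p=0.01$, $\rho=2$, and $\eta=100/L$. This step is fifty times the stability limit of full participation. The roots are about $0.095$ and $-0.105$ at $\lambda=L$, and they have modulus $0.9949$ at $\lambda=\mu$. The best full-participation factor is $0.9998$. The mean therefore converges about 25 times faster while using one percent of the reports per round. This example concerns the mean only and lies outside the conservative constant in Eq. (3).

## 4 Limits of the effect

In this section, $w_i=1/N$ and $p_i=p\le2/3$. A step *guarantees rate* $\alpha>0$ if $\mathbb E\|\theta^t-\theta_\star\|^2=O(e^{-\alpha t})$ for every problem with constants $(\mu,L)$ and every initial state. Let $T_\star$ be the infimum of $1/\alpha$ over all steps and the rates they guarantee.

### 4.1 All three terms are necessary

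**Theorem 2 (Round complexity).** *For $3/2\le\rho\le1/p$ and all $N,\kappa\ge1$,*

$$T_\star=\Theta\Big(\frac1p+\rho p\kappa+\frac{\kappa}{Np}\Big),$$

*with absolute constants. The lower bound also holds for $1\le\rho<3/2$.*

The three terms come from waiting for a client, instability of the mean, and instability of the variance. The middle term increases with $p$, so discarding reports at random can shorten training.

For finite sums with expected batch size $n=Np$, a fixed gain $\rho\ge3/2$ costs $\Theta(N+\kappa+n^2\kappa/N)$ gradients per constant-factor reduction. Batches up to $\sqrt N$ thus give a linear speedup in rounds. The unbiased gain costs $\Theta(N+n\kappa)$ for $n\ge1$.

**Normalization removes the effect.** A Hájek-type rule averages the residuals over the reporting set, using zero when that set is empty. Its mean recursion is Eq. (4) with $\rho p$ replaced by $1-(1-p)^N$. Steps 1–3 of Appendix A.5 then give $\Omega(\kappa)$ rounds whenever $Np\ge1$.

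### 4.2 The threshold is two thirds

**Theorem 3 (Larger floors do not accelerate).** *Fix $1\le\rho<3/2$. For all sufficiently small $p$, there is $b=b(p,\rho)>0$ with the following property. If*

$$\eta\mu\le1\qquad\text{and}\qquad\eta L\ge\frac{16}{(3/2-\rho)^2},$$

*then there are identical client losses on $\mathbb R^2$ and an initial state such that, for all $N$ and $T$,*

$$\Pr\big(\|\theta^t-\theta_\star\|\ge\tfrac12\text{ for all }t\le T\big)\ge\big(1-4e^{-bN}\big)_+^{\,T}.$$

*Consequently, for every $p\le2/3$, every $\kappa$, and all sufficiently large $N$, we have $T_\star=\Theta(1/p+\kappa)$, with constants depending only on $\rho$.*

MIFA therefore cannot be accelerated by enlarging its step. Multiplying its residuals by $3/2$ is enough, and no smaller fixed multiplier $\rho\ge1$ works.

## 5 Discussion and conclusion

One-step aggregation error treats every departure from the full-participation update as a loss. Over many rounds, the departure caused by a binding floor can be useful. Together with a larger step, it reduces the dependence on conditioning from $\kappa$ to $\sqrt\kappa$. Exact propensities and residual normalization both remove this benefit. A comparison at a shared server learning rate will miss it, because the stable range of steps is itself what changes.

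The analysis has several limits:

- It uses one exact gradient per report and independent participation. It does not cover local noise, multiple local steps, or nonconvex losses.
- The constants are conservative. We do not claim that the effect explains the experiments of Anonymous (2027), whose FEMNIST mass is about $0.6$.
- Corollary 2 does not bound the transient before the estimates settle at the floor.
- The lower bounds allow unsynchronized initial caches, and Theorem 3 requires a large population.

## A Proofs

### A.1 A potential for unequal staleness

Fix a round $t$ and write $x=\theta^{t-1}$. Superscripts $+$ and $-$ refer to the next and previous rounds. The operator $\mathbb E_t$ averages over the current indicators. Define

$$h=\sum_iw_ih_i,\qquad r_i=\nabla f_i(x)-h_i,\qquad\delta=\sum_iw_iI_ir_i ,$$

so that $h^+=h+\delta$ and $x^+=x-\eta(h+\rho\delta)$. Put

$$a=\mathbb E_t\delta=\sum_iw_ip_ir_i,\qquad \nu=\mathbb E_t\|\delta-a\|^2=\sum_iw_i^2p_i(1-p_i)\|r_i\|^2,\qquad Q=\sum_iw_ip_i^2\|r_i\|^2 .$$

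Then $\|a\|^2\le Q$ and $\nu\le\tau Q$.

We use an auxiliary point $z=x+\eta\gamma(h+u)$, where

$$(s,\gamma,u)=\begin{cases}(1,\ \rho-1,\ 0)&\text{if }\rho\ge2,\\ (0,\ 1,\ (\rho-1)\delta^-)&\text{if }1\le\rho<2.\end{cases}$$

In the second case we consider only $t\ge2$, and $z=x^-$ is the previous query point. With $v=-\eta(h+u)$, substitution in either case gives

$$x-z=\gamma v,\qquad z^+=z+v-\eta s\delta. \tag{5}$$

Let $D_i(y,y')=f_i(y)-f_i(y')-\langle\nabla f_i(y'),y-y'\rangle$. Convexity and smoothness give the standard bound

$$\|\nabla f_i(y)-\nabla f_i(y')\|^2\le2L\,D_i(y,y').$$

Write $W_i=D_i(z,\phi_i)$, $X_i=D_i(x,\phi_i)$, and $Y_i=D_i(z,x)$. Expanding these definitions yields

$$X_i+Y_i=W_i+\gamma\langle r_i,v\rangle. \tag{6}$$

Finally, set

$$\epsilon=\frac{p_{\min}}2,\qquad\lambda_i=\frac{p_i-\epsilon}{1-p_i+\gamma(p_i-\epsilon)} .$$

Since $1\le\gamma\le\rho\le1/p_i$, the denominator lies in $[1-\epsilon,2]$. Hence $p_i/4\le\lambda_i\le p_i$. Also $\epsilon\le1/\gamma$. The potential and its dissipation are

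$$\Phi=\epsilon\big(f(z)-f_\star\big)+\sum_iw_i\lambda_iW_i+\frac{(1+\epsilon s)\eta}2\|h\|^2,\qquad \mathcal D=\epsilon\eta\|h\|^2+\epsilon\sum_iw_i\lambda_iW_i .$$

**Lemma 1 (Dissipation controls the potential).** $\mathcal D\ge m\Phi/10$.

*Proof.* The cached tangent plane $\ell_i(y)=f_i(\phi_i)+\langle h_i,y-\phi_i\rangle$ lies below $f_i$, and $W_i=f_i(z)-\ell_i(z)$. Therefore

$$f(z)-f_\star\le\sum_iw_iW_i+\langle h,z-\theta_\star\rangle\le\sum_iw_iW_i+\frac{\|h\|^2}\mu+\frac{f(z)-f_\star}2 .$$

The second inequality uses Young's inequality and strong convexity. Since $\epsilon\le2\lambda_i$,

$$\Phi\le5\sum_iw_i\lambda_iW_i+\Big(\frac{2\epsilon}\mu+\eta\Big)\|h\|^2\le\max\Big\{\frac5\epsilon,\ \frac2{\eta\mu}+\frac1\epsilon\Big\}\mathcal D\le\frac{10}m\mathcal D.\qquad\square$$

**Lemma 2 (One round).** *Let $y_i=\epsilon/\gamma+\lambda_i(1/\gamma-\epsilon)\ge0$. Then*

$$\begin{aligned}\mathbb E_t\Phi^+-\Phi\le{}&-\mathcal D-\sum_iw_i\lambda_i(p_i-\epsilon)X_i-\sum_iw_iy_iY_i\\&-\eta\langle a+\epsilon h,u\rangle+\frac{(1+\epsilon s)\eta}2\big(\|a\|^2+\nu\big)\\&+s\eta\Big[-\|a\|^2+\sqrt{cQ}\,\|a\|+\nu+\eta Lc\big(\|a\|^2+\nu\big)\Big].\end{aligned}$$

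*Proof.* By Eq. (5),

$$\mathbb E_tz^+=\Big(1-\frac1\gamma\Big)z+\frac1\gamma(x-\eta s\gamma a).$$

Apply smoothness around this mean, then convexity, and then smoothness around $x$. Since $f_i(x)=f_i(z)+\gamma\langle\nabla f_i(x),v\rangle-Y_i$, we obtain

$$\mathbb E_tf_i(z^+)-f_i(z)\le\langle h_i+r_i,\,v-\eta sa\rangle-\frac{Y_i}\gamma+R,\qquad R=\frac{sL\eta^2}2\big(\gamma\|a\|^2+\nu\big). \tag{7}$$

The cached plane changes to $\ell_i^+(y)=\ell_i(y)+I_i(X_i+\langle r_i,y-x\rangle)$. Since $x-z^+=(\gamma-1)v+\eta s\delta$,

$$W_i^+-W_i=f_i(z^+)-f_i(z)-\langle h_i,z^+-z\rangle-I_iX_i+I_i\langle r_i,(\gamma-1)v+\eta s\delta\rangle .$$

Independence gives $\mathbb E_t[I_i\delta]=p_ia+w_ip_i(1-p_i)r_i$. Take expectations and apply Eq. (7). Then add $\epsilon(X_i+Y_i-W_i-\gamma\langle r_i,v\rangle)$, which is zero by Eq. (6):

$$\begin{aligned}\mathbb E_tW_i^+-W_i\le{}&-\epsilon W_i-(p_i-\epsilon)X_i-(1/\gamma-\epsilon)Y_i+\big(1-p_i+\gamma(p_i-\epsilon)\big)\langle r_i,v\rangle\\&-\eta s(1-p_i)\langle r_i,a\rangle+\eta s\,w_ip_i(1-p_i)\|r_i\|^2+R.\end{aligned} \tag{8}$$

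Sum Eq. (7) with weights $\epsilon w_i$ and Eq. (8) with weights $w_i\lambda_i$. Add $(1+\epsilon s)\eta/2$ times the identity

$$\mathbb E_t\|h^+\|^2-\|h\|^2=2\langle h,a\rangle+\|a\|^2+\nu .$$

By the definition of $\lambda_i$, the inner products with $v$ total

$$\langle a+\epsilon h,v\rangle=-\eta\langle a,h\rangle-\epsilon\eta\|h\|^2-\eta\langle a+\epsilon h,u\rangle .$$

The same definition gives $\epsilon+\lambda_i(1-p_i)=p_i-\gamma\lambda_i(p_i-\epsilon)$. The other inner products in Eqs. (7) and (8) thus total

$$-\eta s\epsilon\langle h,a\rangle-\eta s\|a\|^2+\eta s\gamma\sum_iw_i\lambda_i(p_i-\epsilon)\langle r_i,a\rangle .$$

All multiples of $\langle h,a\rangle$ cancel. By Cauchy–Schwarz and $\rho p_i\le1$,

$$\gamma\sum_iw_i\lambda_i(p_i-\epsilon)\|r_i\|\le\sum_iw_i(\rho p_i)\,p_i\|r_i\|\le\sqrt{cQ}.$$

The terms in $\|r_i\|^2$ total at most $\eta s\nu$, because $\lambda_i\le1$. The coefficient of $R$ is $\epsilon+\sum_iw_i\lambda_i\le2c/\rho$, so $R$ contributes at most $s\eta^2Lc(\|a\|^2+\nu)$. ∎

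### A.2 Proof of Theorem 1 for $\rho\ge2$

Here $s=1$, $u=0$, and $\epsilon\le1/4$. We have

$$\sum_iw_i\lambda_i(p_i-\epsilon)X_i\ge\frac Q{16L},\qquad\eta\sqrt{cQ}\,\|a\|\le\frac Q{32L}+8\eta^2Lc\|a\|^2 .$$

Lemma 2, the bound $\nu\le\tau Q$, and Eq. (3) therefore give

$$\mathbb E_t\Phi^+-\Phi\le-\mathcal D-\eta\Big(\frac38-9\eta Lc\Big)\|a\|^2-\Big(\frac1{32L}-2\eta\tau\Big)Q\le-\mathcal D .$$

By Lemma 1, $\mathbb E\Phi^{t+1}\le(1-m/10)^t\Phi^1$.

Eq. (3) implies $\eta\gamma L\le1/(64p_{\min})$, and $\gamma\le1/p_{\min}$. Hence

$$\|x-\theta_\star\|^2\le2\|z-\theta_\star\|^2+2\eta^2\gamma^2\|h\|^2\le\max\Big\{\frac4{\epsilon\mu},\,4\eta\gamma^2\Big\}\Phi\le\frac{8\Phi}{\mu p_{\min}^2}.$$

This proves the rate.

For a synchronized state, let $R_0=\|\theta^0-\theta_\star\|$. In round one, $\|h\|\le LR_0$ and $\|z-\theta^0\|\le R_0/(64p_{\min})$. Since $p_{\min}\le1/2$, also $\|z-\theta_\star\|\le R_0/p_{\min}$. Smoothness gives $\Phi^1\le LR_0^2/p_{\min}^2$, which yields the stated $C_0$. ∎

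### A.3 Proof of Theorem 1 for $1\le\rho<2$

Put $\beta=\rho-1\in[0,1)$. Now $s=0$, $\gamma=1$, $\lambda_i\ge p_i/2$, and $y_i=p_i$. For $t\ge2$, Lemma 2 gives

$$\mathbb E_t\Phi^+-\Phi\le-\mathcal D-\frac Q{8L}-\sum_iw_ip_iY_i+\frac\eta2\big(\|a\|^2+\nu\big)-\eta\beta\langle a+\epsilon h,\delta^-\rangle. \tag{9}$$

Since $z=x^-$, we have $r_i=\nabla f_i(x)-\nabla f_i(z)+(1-I_i^-)r_i^-$. Thus $a-\delta^-=e-j$, where

$$e=\sum_iw_ip_i\big(\nabla f_i(x)-\nabla f_i(z)\big),\qquad j=\sum_iw_i\big((1+p_i)I_i^--p_i\big)r_i^- .$$

Cauchy–Schwarz gives $\|e\|^2\le2Lc\sum_iw_ip_iY_i$. Given the history before round $t-1$, the vector $j$ has mean $\sum_iw_ip_i^2r_i^-$ and total variance at most $4\nu^-$. Hence $\mathbb E\|j\|^2\le(c+4\tau)\mathbb EQ^-$.

Polarization and Young's inequality give

$$-\eta\beta\langle a,\delta^-\rangle\le\eta\|e\|^2+\eta\|j\|^2-\frac{\eta\beta}2\big(\|a\|^2+\|\delta^-\|^2\big),$$

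$$-\eta\beta\epsilon\langle h,\delta^-\rangle\le\frac{\mathcal D}2+\frac{\eta\epsilon}2\|\delta^-\|^2 .$$

The $Y_i$ terms in Eq. (9) absorb $\eta\|e\|^2$. We also have

$$\mathbb E\|\delta^-\|^2\ge\mathbb E\|a^-\|^2,\qquad\frac\epsilon2\mathbb E\|\delta^-\|^2\le(c+\tau)\mathbb EQ^- .$$

The remaining coefficient of $\eta\|a\|^2$ is

$$\frac{1-\beta}2=\frac\beta2+\Big(\frac32-\rho\Big).$$

Its first part telescopes, and its second part produces the threshold.

Write $A_t=\frac{\eta\beta}2\mathbb E\|a^t\|^2$. Taking total expectations in Eq. (9) gives

$$\begin{aligned}\mathbb E\Phi^{t+1}-A_t\le{}&\mathbb E\Phi^t-A_{t-1}-\frac12\mathbb E\mathcal D^t+5\eta(c+\tau)\mathbb EQ^{t-1}\\&-\Big[\frac1{8L}-\eta\Big(\frac\tau2+\big(\tfrac32-\rho\big)_+\Big)\Big]\mathbb EQ^t .\end{aligned}$$

By Eq. (3), the bracket is at least $7/(64L)$, and $5\eta(c+\tau)\le5/(64L)$. Define

$$\Psi_t=\mathbb E\Phi^t-A_{t-1}+\frac7{64L}\mathbb EQ^{t-1}.$$

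Lemma 1, together with $A_{t-1}\ge0$ and $m\le1$, yields $\Psi_{t+1}\le(1-m/20)\Psi_t$ for $t\ge2$.

It remains to compare $\Psi_t$ with the error. In every round, $z^+=x$ and so $W_i^+=(1-I_i)X_i$. Moreover, $\beta\le2(1-p_i)$, because $p_i\le1/\rho$ and $\rho<2$. Consequently,

$$\beta\|a\|^2\le2Lc\sum_iw_i\beta p_iX_i\le8Lc\sum_iw_i\lambda_i(1-p_i)X_i\le8Lc\,\mathbb E_t\Phi^+ .$$

It follows that $A_{t-1}\le\mathbb E\Phi^t/16$, and hence $\mathbb E\Phi^t\le2\Psi_t$. The point $z$ of round $t+2$ is $\theta^t$, so

$$\mathbb E\|\theta^t-\theta_\star\|^2\le\frac2{\epsilon\mu}\mathbb E\Phi^{t+2}\le\frac8{\mu p_{\min}}(1-m/20)^t\,\Psi_2 .$$

For a synchronized state, all first-round residuals vanish. Then

$$\Psi_2=\epsilon\big(f(\theta^0)-f_\star\big)+\frac\eta2\|\nabla f(\theta^0)\|^2\le\frac{LR_0^2}{p_{\min}},$$

which gives the stated $C_0$. ∎

### A.4 Proof of Corollary 2

Fix $n$, and condition on a history in which every client has reported before round $n$. From that state, run Eq. (1) with the actual future indicators. Theorem 1, Markov's inequality, and the Borel–Cantelli lemma give the claimed almost-sure rate for this continuation. This holds simultaneously for all $n$.

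By the strong law, there is almost surely an $n$ such that every client has reported before round $n$ and $q_i^t=\underline q$ for all $i$ and all $t\ge n$. From that round onward, the algorithm coincides with the corresponding continuation. ∎

### A.5 Proof of Theorem 2

The upper bound is Theorem 1 with equality in Eq. (3), where $c=\rho p$ and $\tau=1/(Np)$. For the lower bound, let $\rho\ge1$ and suppose that $\eta$ guarantees rate $\alpha$.

**Step 1: $\alpha\le2p$.** Take $f_1(\theta)=\mu(\theta-1)^2/2$ and $f_i(\theta)=\mu\theta^2/2$ for $i>1$. Start at $\theta^0=0$ with each $\phi_i$ at its client's minimizer, so that all cached gradients vanish. The model stays at zero until client 1 reports, whereas $\theta_\star=1/N$. Hence $\alpha\le-\log(1-p)\le2p$.

**Step 2: $\alpha\le8\eta\mu$.** For identical losses $\lambda\theta^2/2$, let $\zeta\ne1-p$ be a real root of Eq. (4). Start from $\theta^0=1$ and $\phi_i=p/(\zeta-1+p)$. Then $\mathbb E\theta^t=\zeta^t$, so $\alpha\le-2\log|\zeta|$.

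If $\eta\mu\le p/4$, then

$$P_\mu(1)>0,\qquad P_\mu(1-2\eta\mu)\le4\eta^2\mu^2-\eta\mu p\le0 .$$

There is thus a root in $[1-2\eta\mu,1)$, which gives $\alpha\le8\eta\mu$. If $\eta\mu>p/4$, the same bound follows from Step 1.

**Step 3: $\eta L<4/(\rho p)$.** Otherwise

$$P_L(-1)=2(2-p)-\eta Lp(2\rho-1)\le0 .$$

Then $P_L$ has a root $\zeta\le-1$, and the construction in Step 2 contradicts $\alpha>0$.

**Step 4: $\eta L<\sqrt3\,Np$ whenever $\kappa\ge N$.** Take $f_1(\theta)=L\theta^2/2$ and $f_i=0$ for $i>1$. The average has curvature $L/N\ge\mu$. Start from $\theta^0=1$ and $\phi_1=0$.

Let $x_k$ be the query point at the $k$th report of client 1, with $x_0=0$ and $x_1=1$. Let $G_k$ be the gap until the next report. It is geometric with parameter $p$ and independent of $(x_{k-1},x_k)$. Eq. (1) gives

$$x_{k+1}=x_k-\frac{\eta L}N\big[x_{k-1}+\rho(x_k-x_{k-1})+(G_k-1)x_k\big].$$

Taking the conditional variance yields

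$$\mathbb Ex_{k+1}^2\ge\Big(\frac{\eta L}{Np}\Big)^2(1-p)\,\mathbb Ex_k^2 .$$

If $\eta L\ge\sqrt3Np$, the factor is at least one. Then $\sum_t\mathbb E(\theta^t)^2\ge\sum_{k\ge1}\mathbb Ex_k^2=\infty$, a contradiction.

Steps 1–3 give $1/\alpha\ge\max\{1/(2p),\,\rho p\kappa/32\}$. For $\kappa\ge N$, Steps 2 and 4 give $1/\alpha\ge\kappa/(14Np)$. For $\kappa<N$, this last bound already follows from Step 1. ∎

### A.6 Proof of Theorem 3

Put $\beta=\rho-1$ and $B=4/(3/2-\rho)\ge8$, so that $1+\beta B=B/2-3$. We construct a function $\psi$ that is $1$-strongly convex and $B^2$-smooth. Under the hypotheses, $f_i=\psi/\eta$ is admissible. Its iterates are those obtained with losses $\psi$ and step one, so we work in that normalization.

**A periodic solution of the mean recursion.** Identify $\mathbb R^2$ with $\mathbb C$. Set

$$K=\Big\lceil\frac{2\pi}{\sqrt{Bp}}\Big\rceil,\qquad\vartheta=\frac{2\pi}K,\qquad\omega=e^{\mathrm i\vartheta},$$

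so that $\vartheta^2/p\to B$ as $p\to0$. Define

$$\sigma=-\frac{(\omega-1)(\omega-1+p)}{p\,(1+\rho(\omega-1))}=\frac{4\sin^2(\vartheta/2)}p\cdot\frac{1+p/(\omega-1)}{1+\beta(1-\bar\omega)},\qquad H=\frac{p\sigma}{\omega-1+p}.$$

With $\xi=N^{-1}\sum_i(I_i-p)r_i$, the exact recursion is

$$h^+=(1-p)h+p\nabla\psi(x)+\xi,\qquad x^+=x-(1-\rho p)h-\rho p\nabla\psi(x)-\rho\xi. \tag{10}$$

If $\nabla\psi(\omega^k)=\sigma\omega^k$ for all $k$, substitution shows that $(x,h)=(\omega^t,H\omega^t)$ solves Eq. (10) with $\xi=0$.

**A convex loss with these gradients.** Let $\mathcal P$ be the filled regular polygon with vertices $(\sigma-1)\omega^k$, and define

$$\psi(x)=\frac{\|x\|^2}2+\max_{y\in\mathcal P}\Big\{\langle y,x\rangle-\frac{\|y\|^2}{2(B^2-1)}\Big\}.$$

Its gradient is $x+\Pi_{\mathcal P}((B^2-1)x)$, where $\Pi_{\mathcal P}$ is Euclidean projection. Thus $\psi$ is $1$-strongly convex, $B^2$-smooth, and minimized at zero.

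The normal cone of $\mathcal P$ at $\sigma-1$ consists of the directions within angle $\vartheta/2$ of $\sigma-1$. The projection therefore equals $\sigma-1$ for all $x$ near $1$, provided that

$$\Big|\arg\frac{B^2-\sigma}{\sigma-1}\Big|<\frac\vartheta2. \tag{11}$$

As $p\to0$,

$$\frac p{\omega-1}=-\frac{\mathrm i\vartheta}B+o(\vartheta),\qquad1-\bar\omega=\mathrm i\vartheta+o(\vartheta).$$

Hence $\operatorname{Re}\sigma\to B$ and $\operatorname{Im}\sigma/\vartheta\to-(1+\beta B)$. The left side of Eq. (11), divided by $\vartheta$, tends to

$$(1+\beta B)\Big(\frac1{B^2-B}+\frac1{B-1}\Big)=\frac{(B-6)(B+1)}{2B(B-1)}<\frac12 .$$

So Eq. (11) holds for all $p\le p_0(\rho)$. By rotational symmetry, there is $r\in(0,1/2]$ such that

$$\nabla\psi(x)=\sigma\omega^k+(x-\omega^k)\qquad\text{whenever }\|x-\omega^k\|\le r .$$

**Persistence under sampling.** Start from $\theta^0=1$ with every cached gradient equal to $H$. This is a valid state because $\nabla\psi$ is onto.

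While $\|\theta^t-\omega^t\|\le r$, the deviation from the periodic solution obeys a linear recursion with input $(-\rho\xi,\xi)$. Its matrix $M$ has the characteristic polynomial $P$ of Eq. (4) with $\eta\lambda=1$. We have

$$P(1)=p>0,\qquad P(-1)=4-p-2\rho p>0,\qquad |P(0)|=|1-\rho p|<1 .$$

Both roots therefore lie inside the unit circle, and $\sum_k\|M^k\|<\infty$. By induction, there is $\xi_0>0$ such that the deviation stays at most $r$ for as long as every input satisfies $\|\xi\|\le\xi_0$.

During that time, all residuals are bounded by a constant depending only on $(p,\rho)$. Apply Hoeffding's inequality to the two coordinates of $\xi$. In each round, the conditional probability that $\|\xi\|>\xi_0$ is then at most $4e^{-bN}$, for some $b(p,\rho)>0$. Multiplying over rounds proves the probability bound.

**The bound on $T_\star$.** For $N\ge1/p$, Theorem 1 gives $T_\star=O(1/p+\kappa)$. Theorem 2 gives $T_\star=\Omega(1/p+p\kappa)$, which suffices when $p>p_0(\rho)$. For $p\le p_0(\rho)$, suppose that $\eta$ guarantees rate $\alpha$. There are three cases.

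- If $\eta L<B^2$, Step 2 of Appendix A.5 gives $\alpha\le8B^2/\kappa$.
- If $\eta\mu>1$, Step 3 gives $p<4/\kappa$, and Step 1 gives $\alpha\le8/\kappa$.
- Otherwise the construction above applies, and $\alpha\le-\log(1-4e^{-bN})\le1/\kappa$ for all large $N$. The required $N$ does not depend on $\eta$.

Thus $T_\star=\Omega(1/p+\kappa)$, with a constant depending only on $\rho$. ∎
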